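# The query complexity of convex and continuous rank-dependent objectives in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý, Rada, Antoch and Hladík introduced the class GEN of regression objectives whose coefficients depend on the ordering of the residuals and are supplied by an oracle. With $n$ observations and $p$ regressors, their algorithm visits all $O(n^{2p})$ cells of an arrangement of hyperplanes. We determine how many oracle calls can be saved by convexity and by continuity.

The main result is that convex members of GEN require $\Omega(p^2\log(n/p^2))$ calls for $p\ge4$ and $n\ge 2p^2$. The bound holds for randomized algorithms which know the data, although a minimizer can then be specified by $O(p\log n)$ bits. The centerpoint method uses $O(p^2\log n)$ calls, so the bound is tight when also $n\ge p^{2+\varepsilon}$. For continuous members and fixed $p$, the worst-case number of calls is $\Theta(n^{2p})$. For fixed $p\ge2$ it drops to $\Theta(n^{p+1})$ when the data are in general position. All bounds count oracle calls, not running time.

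## 1 Introduction and statistical motivation

### 1.1 Rank-dependent objectives

Let $z_i=(x_i,y_i)\in\mathbb R^{p+1}$, $i=1,\dots,n$, be distinct observations, where $n\ge2$. The $i$th residual is the affine function $r_i(\beta)=y_i-x_i^{\mathrm T}\beta$. A rank estimator [9] minimizes a function of the form

$$F(\beta)=\sum_{i=1}^n a_i^\beta\, r_i(\beta).\tag{1}$$

For a permutation $\pi$, put

$$C^\pi=\{\beta\in\mathbb R^p:\ r_{\pi(1)}(\beta)\le\dots\le r_{\pi(n)}(\beta)\}.$$

If $C^\pi$ is full-dimensional, it is called a *cell*. The class GEN of [4] consists of the lower semicontinuous functions (1) for which $a^\beta$ equals a constant vector $a^\pi$ on the interior of each cell $C^\pi$.

Two algorithms are given in [4]. The first minimizes any member of GEN by enumerating the cells. The second is a polynomial ellipsoid method for the subclass CCC, where the $i$th smallest residual always has the coefficient $\alpha_i$ and $\alpha_1\le\dots\le\alpha_n$.

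Members of CCC are continuous and convex, but they also use the same coefficients on every cell. To separate these properties, we consider two intermediate classes.

**Definition 1.1.** CONT is the class of continuous members of GEN, and CONV is the class of convex members of GEN.

Thus $\mathrm{CCC}\subseteq\mathrm{CONV}\subseteq\mathrm{CONT}\subseteq\mathrm{GEN}$.

**Example 1.2.** For a nonempty subsample $S\subseteq\{1,\dots,n\}$, let

$$F_S(\beta)=\max_{i\in S}r_i(\beta).\tag{2}$$

This is the CCC-function of the subsample with $\alpha=(0,\dots,0,1)$. As a function of the full sample it belongs to CONV. Its vector $a^\pi$ is the unit vector of the largest residual in $S$.

### 1.2 The coefficient oracle

We use the representation of the input from [4, Section 3.3]. The algorithm knows the data. In one *query* it names a cell $C^\pi$ and receives $a^\pi$. It must output a minimizer of $F$ or correctly report that $F$ is unbounded from below. Other computation is free.

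The definition of GEN attaches no coefficients to a permutation which is not a cell. Allowing such permutations as queries would change nothing, since the oracle could answer them by zero.

**Definition 1.3.** The *query complexity* of a class is the least $q=q(n,p)$ with the following property. For all data, there is a randomized algorithm which makes at most $q$ queries and is correct with probability at least $2/3$ on each member of the class.

All our upper bounds are achieved by deterministic algorithms.

For CCC itself, one query reveals $\alpha$ and hence $F$. The iterations of the ellipsoid method in [4], however, use only values and subgradients of $F$, which a query provides for any member of CONV. Our main result limits all methods that rely on this information and on the knowledge of the arrangement.

### 1.3 Earlier work

It is observed in [4, Section 5] that an algorithm for GEN cannot skip a cell. That argument alters $F$ on a single cell, so it gives no bound for CONT or CONV.

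Nemirovski and Yudin [11] proved that minimizing a Lipschitz convex function to relative accuracy $\delta$ takes $\Omega(p\log(1/\delta))$ first-order queries. Their adversary bisects each coordinate repeatedly. If the affine pieces must come from a list of $n$ functions announced in advance, there is room for only $O(\log n)$ bisections per coordinate. The resulting bound has order at most $p\log n$.

The same order appears in learning from counterexamples. The bound $\Omega(p^2\log m)$ of Maass and Turán [10] for halfspaces concerns a grid of $n=m^p$ points. Alon, Moran and Moran [1] prove an $\Omega(p\log n)$ bound for geometric rankings of $n$ items in dimension $p$. We know of no earlier lower bound for our problem of higher order than $p\log n$. The closest analogue of our extra factor $p$ is Auer's bound $\Omega(p^2\log m/\log p)$ for learning a box in $\{1,\dots,m\}^p$ with boxes as hypotheses [2].

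Our construction borrows bisection and the masking of later information from [11]. Layers with rapidly decreasing weights are also used for submodular minimization in [5], and hidden permutations are used for oracle lower bounds in [12]. The upper bound for CONV is an application of the known centerpoint method; see [3].

### 1.4 Timetable

- **Section 2** collects the geometric facts that we need.
- **Section 3: The continuous case.** For fixed $p$, the exponent $2p$ of cell enumeration cannot be improved on CONT. For $p\ge2$ and data in general position, the exact exponent of the number of queries is $p+1$.
- **Section 4: The convex case.** This is the main part. For $p\ge4$ and $n\ge\max\{2p^2,p^{2+\varepsilon}\}$, the query complexity of CONV is $\Theta(p^2\log n)$. The lower bound already holds for the functions (2).

## 2 Geometry of the arrangement

The cells are cut out by the hyperplanes $H_{ij}=\{\beta: r_i(\beta)=r_j(\beta)\}$, where empty sets $H_{ij}$ are ignored. An arrangement of $m$ hyperplanes in $\mathbb R^p$ has at most $\zeta(m,p)=\sum_{i=0}^p\binom mi$ cells; see [4, Lemma 2.1]. Our arrangement therefore has $O(n^{2p})$ cells.

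Suppose that a continuous function agrees on each cell with a linear combination of residuals. Then it belongs to CONT, because at a boundary point we may use the coefficients of any cell containing that point.

Every $F\in\mathrm{CONT}$ is Lipschitz and piecewise affine. Hence the limit

$$F^\infty(d)=\lim_{\tau\to\infty}F(\beta+\tau d)/\tau$$

exists and does not depend on $\beta$. If it is negative for some $d$, then $F$ is unbounded from below.

**Lemma 2.1.** *There are nonempty sets $V,D\subset\mathbb R^p$, depending only on the data and having at most $n^{2p}$ elements each, with the following property. If $F\in\mathrm{CONT}$ and $F^\infty\ge0$ on $D$, then $F$ has a minimizer in $V$.*

*Proof.* Add the $p$ coordinate hyperplanes to the arrangement. Let $V$ be the set of vertices of the refined arrangement. Let $D$ contain two opposite direction vectors of every line which is an intersection of $p-1$ of its hyperplanes. With $m=\binom n2$,

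$$|V|\le\binom{m+p}{p}\le(m+1)^p\le n^{2p},\qquad |D|\le2\binom{m+p}{p-1}\le2(m+2)^{p-1}\le n^{2p}.$$

Each refined cell is a pointed polyhedron, so it equals $\operatorname{conv}V'+\operatorname{cone}D'$ for some $V'\subseteq V$ and $D'\subseteq D$. The function $F$ is affine on it, with slope $F^\infty(d)\ge0$ in each direction $d\in D'$. So the minimum over this cell is attained in $V'$. ∎

**Definition 2.2.** Let $p\ge2$. The data are in *general position* if, for every forest on $\{1,\dots,n\}$ with at most three edges, the vectors $z_i-z_j$ corresponding to its edges are linearly independent.

Any data can be brought into general position by an arbitrarily small perturbation.

## 3 The continuous case (CONT)

**Theorem 3.1.** *Let $p$ be fixed and $n\to\infty$.*

*(a) The query complexity of CONT is $\Theta(n^{2p})$.*

*(b) If $p\ge2$ and only data in general position are admitted, it is $\Theta(n^{p+1})$.*

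### 3.1 A counting argument

**Lemma 3.2.** *Let $F_1,\dots,F_s\in\mathrm{CONT}$ be defined on the same data and attain negative minima. Suppose that the sets $\{F_i<0\}$ are pairwise disjoint, and that on the interior of each cell each $F_i$ is either negative or identically zero. Then at least $2s/3-1$ queries are necessary.*

*Proof.* Use the zero coefficient vector on the cells where a function vanishes. Each cell then has a nonzero vector for at most one $F_i$.

Fix the random choices of an algorithm and answer its $q$ queries by zero. These answers are right for all but at most $q$ of the functions. The resulting output is correct for at most one function. So the success probability on a uniformly random $F_i$ is at most $(q+1)/s$. ∎

In both constructions below, $m=\lfloor n/(2p+2)\rfloor$. We bring the number of observations up to $n$ by adding distinct large constant residuals.

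### 3.2 Arbitrary data: Proof of Theorem 3.1(a)

For the upper bound, query all cells.

For the lower bound, write $\beta_0=0$ and take the residuals

$$\beta_j+s,\qquad 0\le j\le p,\quad s\in\{0,1,\dots,m-1\}\cup\{m,2m,\dots,m^2\}.$$

They span all affine functions. The arrangement contains the hyperplanes $\beta_i-\beta_j=c$ for all $i\ne j$ and all integers $c$ with $|c|\le m^2$.

Let $g_1,\dots,g_p$ be odd integers in $[1,m^2-1]$, and let $g_0=0$. Consider the usual piecewise linear hat function at $g$, turned downwards:

$$F_g(\beta)=\min\Big\{0,\ \max_{0\le j\le p}(\beta_j-g_j)-\min_{0\le j\le p}(\beta_j-g_j)-1\Big\}.$$

Its affine piece and its sign are determined by comparing the numbers $\beta_i-\beta_j$ with $g_i-g_j$ and $g_i-g_j\pm1$. These comparisons are constant on the interior of a cell, so $F_g\in\mathrm{CONT}$.

The minimum of $F_g$ is $-1$, and $F_g(\beta)<0$ implies $|\beta_j-g_j|<1$ for all $j$. Thus Lemma 3.2 applies to these $\lfloor m^2/2\rfloor^p$ functions. ∎

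### 3.3 General position: Proof of Theorem 3.1(b)

**The upper bound.** We use the compatibility condition for jumps familiar from the theory of splines [6]. Consider two cells sharing a facet in $H_{ij}$, $i<j$. By continuity, the affine piece of $F$ on the side $r_i>r_j$ minus the piece on the other side equals $\gamma(r_i-r_j)$ for some number $\gamma$. Call $\gamma$ the *jump* of the facet.

On $H_{ij}$, the equations $r_i=r_k$ and $r_j=r_k$ coincide. These equations, for $k\ne i,j$, cut $H_{ij}$ into at most $\zeta(n-2,p-1)$ convex regions. We claim that all facets in one region have the same jump.

It suffices to compare two facets which share a $(p-2)$-dimensional face interior to the region. That face lies in some $H_{kl}$ with $\{k,l\}\cap\{i,j\}=\emptyset$. It lies in no third hyperplane, since the three index pairs would form a forest with dependent difference vectors. So exactly four cells surround it. Adding the differences of the pieces around the face gives an identity

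$$(\gamma-\gamma')(r_i-r_j)+(\eta-\eta')(r_k-r_l)\equiv0,$$

where $\gamma,\gamma'$ are the two jumps on $H_{ij}$ and $\eta,\eta'$ are those on $H_{kl}$. General position gives $\gamma=\gamma'$, which proves the claim.

Two queries per region now reveal all jumps. Together with one affine piece, the jumps determine $F$. Hence $1+n(n-1)\zeta(n-2,p-1)=O(n^{p+1})$ queries suffice.

**The lower bound.** In the space of pairs $(\beta,\tau)\in\mathbb R^{p+1}$, put $f_0=\tau$ and $f_j=m(\tau-\beta_j)$ for $1\le j\le p$. For $0<\delta<1$, take the hyperplanes

$$f_j=s\quad(0\le j\le p,\ 0\le s<m),\qquad f_0+\dots+f_p=s+\delta\quad(0\le s<(p+1)m),$$

where $s$ is an integer. Each is the graph of an affine function of $\beta$. These functions are our residuals.

For each $g\in\{0,\dots,m-1\}^{p+1}$, the inequalities $f_j>g_j$ ($0\le j\le p$) and $\sum_j f_j<\sum_j g_j+\delta$ define an open simplex which meets none of the graphs. As $\delta\to0$, its projection to $\mathbb R^p$ shrinks to the point with $\beta_j=g_0-g_j/m$. These $m^{p+1}$ points are distinct. For small $\delta$, the projections therefore have disjoint closures. This persists under a small perturbation of the data into general position.

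For each simplex, let $A$ be the set of residuals whose graphs pass below it, and define

$$F^A(\beta)=\min\Big\{0,\ \max_{i\in A}r_i(\beta)-\min_{i\notin A}r_i(\beta)\Big\}.$$

This function belongs to CONT. It is negative exactly on the projection of the simplex, which is bounded, and its sign depends only on the ordering of the residuals. Lemma 3.2 gives the bound $2m^{p+1}/3-1$. ∎

## 4 The convex case (CONV)

**Theorem 4.1.**

*(a) Every $F\in\mathrm{CONV}$ can be minimized, or found to be unbounded, with at most $2\lceil2p(p+1)\ln n\rceil$ queries.*

*(b) There is an absolute constant $c>0$ with the following property. For all $p\ge4$ and $n\ge2p^2$, there are rational data on which every randomized algorithm that minimizes each function (2) with probability at least $2/3$ needs at least $c\,p^2\log_2(n/p^2)$ queries. Each entry of the data has $O(p^2\log^2n)$ bits.*

*In particular, for $p\ge4$ and $n\ge\max\{2p^2,p^{2+\varepsilon}\}$, the query complexity of CONV is $\Theta(p^2\log n)$, with constants depending only on $\varepsilon>0$.*

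### 4.1 The centerpoint method: Proof of Theorem 4.1(a)

The centerpoint theorem [8, 13] says that every finite nonempty set $U\subset\mathbb R^p$ has a point $b$ such that each closed halfspace containing $b$ contains at least $|U|/(p+1)$ points of $U$.

Let $G$ be a function on $\mathbb R^p$. Suppose that, for any point $b$, one query yields an affine function $\ell\le G$ with $\ell(b)=G(b)$. Given a nonempty set $U$ of at most $n^{2p}$ points, repeat the following step until no point remains:

> Query a centerpoint $b$ of the remaining points, and delete all points $v$ with $\ell(v)\ge\ell(b)$.

A step deletes at least a fraction $1/(p+1)$ of the remaining points, so there are at most $\lceil2p(p+1)\ln n\rceil$ steps. A deleted point satisfies $G(v)\ge\ell(v)\ge G(b)$. Hence the best queried point has value at most $\min_UG$.

First apply this procedure to $G=F^\infty$ and the set $D$ of Lemma 2.1. Given $b$, query a cell containing $\tau b$ for all large $\tau$. By convexity, the affine piece of $F$ on this cell is a lower bound for $F$ everywhere. Its linear part is therefore at most $F^\infty$, with equality at $b$. If the procedure finds a negative value, then $F$ is unbounded.

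Otherwise $F^\infty\ge0$ on $D$, and $V$ contains a minimizer. Apply the procedure to $G=F$ and $V$, querying any cell that contains $b$. The best queried point is a minimizer. ∎

### 4.2 High-level outline of the lower bound

We split the variables into about $p/2$ *blocks* $(u_b,v_b)$ and think of $u_b$ as the mass of block $b$. The instance has about $p/4$ *stages*. In stage $t$, one hidden block, the *winner*, must receive mass about $\lambda_t$, where $\lambda_1\gg\lambda_2\gg\cdots$.

Before the algorithm can test whether a block is the winner, it has to complete a binary search for a hidden ratio $v_b/u_b$. A stage thus costs $\Omega(p)$ binary searches.

Two features allow us to repeat this $\Omega(p)$ times on fixed data.

- A stage uses up only its winner. The other blocks are confined to a neighbourhood of the origin which is still large at the scale of the next stage, so they can be searched again.
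- The total mass does not depend on the identity of the winners. So the residuals of a stage can be announced without knowing the outcome of earlier stages.

### 4.3 Construction of the instance

Fix integers $k\ge2$, $h\ge1$ and $T$ with $1\le T\le k/2$. Let $\beta=(u_1,v_1,\dots,u_k,v_k)$, and put

$$N=2^h,\qquad K=2N+2,\qquad M=4kNK^h,$$

$$\lambda_t=M^{-t},\qquad \mu_t=\frac{\lambda_t}{4k},\qquad W_t=M^{-(T+2)t},\qquad\Lambda=\lambda_1+\dots+\lambda_T.$$

Note that

$$NK^h\lambda_{t+1}=\mu_t.\tag{3}$$

A *dyadic interval* is a set obtained from $\{1,\dots,N\}$ by repeated halving. The $N-1$ dyadic intervals with at least two elements are called *nodes*. A node $\nu$ has *height* $e(\nu)=\log_2|\nu|$, and $\theta_\nu$ denotes the half-integer separating its two halves.

**The data.** The *frame* consists of the $4k+2$ residuals

$$0,\qquad\Lambda-\sum_{b=1}^k u_b,\qquad-u_b,\quad u_b-1,\quad v_b-N,\quad-v_b-N\qquad(1\le b\le k).$$

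For each stage $t\le T$ and each block $b\le k$, we add $2N$ residuals, called the *cap*, the *exit* and the *branches*:

$$\begin{aligned}
\mathrm{cap}_{t,b}&=W_t(u_b-\lambda_t),\\
\mathrm{exit}_{t,b}&=W_t(u_b-\mu_t),\\
\mathrm{br}_{t,b,\nu,\sigma}&=W_t\Big(K^{e(\nu)}\big(\sigma(v_b-\theta_\nu u_b)+\tfrac12u_b\big)-\mu_t\Big).
\end{aligned}$$

Here $\nu$ runs over the nodes and $\sigma=\pm1$. A branch has the height of its node, and an exit has height $0$. All these affine functions are distinct.

**The hidden subsample.** The *secret* consists of distinct winners $w_1,\dots,w_T\in\{1,\dots,k\}$ and of *keys* $\kappa_{t,b}\in\{1,\dots,N\}$ for all $t$ and $b$. A block is *live* in stage $t$ if it is not among $w_1,\dots,w_{t-1}$.

The set $S$ consists of the frame and, for each stage $t$ and each block $b$ live in that stage, of

- $\mathrm{cap}_{t,b}$;
- $\mathrm{exit}_{t,b}$, unless $b=w_t$;
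- all $\mathrm{br}_{t,b,\nu,\sigma}$ with $\kappa_{t,b}\in\nu$ and $\sigma(\kappa_{t,b}-\theta_\nu)<0$.

The data do not depend on the secret.

**Lemma 4.2.** *For every secret, $\min F_S=0$.*

*Proof.* The zero residual gives $F_S\ge0$. Set $u_{w_t}=\lambda_t$ and $v_{w_t}=\kappa_{t,w_t}\lambda_t$ for all $t$, and set all other blocks to zero. The frame residuals are then nonpositive. Consider the members of $S$ in stage $t$ and block $b$.

If $b=w_t$, the cap is zero. The branches in $S$ are negative, because $\sigma(\kappa_{t,b}-\theta_\nu)\le-\frac12$.

If $b\ne w_t$ is live, then $0\le u_b\le\lambda_{t+1}$ and $v_b=\kappa u_b$ for some $\kappa\in\{1,\dots,N\}$. The cap and the exit are negative. Every branch is at most $W_t(K^hN\lambda_{t+1}-\mu_t)$, which is zero by (3). ∎

### 4.4 Restrictions on the ordering of residuals

**Lemma 4.3.** *If $F_S(\beta)<W_t\mu_t$ for some $t\le T$, then $\mathrm{exit}_{t,w_t}(\beta)>W_t\mu_t$.*

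*Proof.* For $i<t$, the cap of $w_i$ in stage $i$ gives $u_{w_i}<\lambda_i+\mu_t$, since $W_i\ge W_t$. For a block $b\ne w_t$ live in stage $t$, the exit gives $u_b<2\mu_t$. The frame gives $\sum_bu_b>\Lambda-\mu_t$. Therefore

$$u_{w_t}>\Lambda-\mu_t-\sum_{i<t}\lambda_i-2(k-1)\mu_t\ \ge\ \lambda_t-(2k-1)\mu_t\ >\ 2\mu_t.\qquad∎$$

The next lemma is the core of the proof. It shows that a residual can rise above all of $S$ only if certain other residuals rise higher still.

**Lemma 4.4.** *Let $r$ be a residual of stage $s$ and block $b$, not necessarily in $S$. Suppose that $\rho=r(\beta)$ satisfies $\rho>0$ and $\rho\ge F_S(\beta)$.*

*(a) For every $t<s$, we have $\mathrm{exit}_{t,w_t}(\beta)>\rho$.*

*(b) If $r$ is a branch or an exit, and $\nu$ is a node of greater height than $r$, then $\mathrm{br}_{s,b,\nu,\sigma}(\beta)>\rho$ for some $\sigma$.*

*Proof.* Write $u=u_b$ and $v=v_b$.

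*Part (a).* The frame residuals are at most $\rho$, so $|u|\le1+\rho$ and $|v|\le N+\rho$. For each of the three types of $r$, it follows that

$$\rho\le W_sK^h(|v|+N|u|)\le2NK^hW_s(1+\rho)\le\tfrac12MW_s(1+\rho).$$

Since $MW_s\le1$, this gives $\rho\le MW_s$. For $t<s$ we obtain

$$F_S(\beta)\le\rho\le M^{-T-1}W_t<W_t\mu_t,$$

and Lemma 4.3 applies.

*Part (b).* Put

$$\Delta=|v-\theta_\nu u|+\tfrac12u,\qquad E=\max\{\Delta,-u\}.$$

Considering the two signs of $u$ shows that $|u|\le2E$.

Write $\rho=W_s(K^e\varphi-\mu_s)$, where $e$ is the height of $r$. For an exit, $\varphi=u\le2E$. For a branch at a node $\nu'$,

$$\varphi\le\Delta+|\theta_\nu-\theta_{\nu'}|\,|u|\le(2N+1)E.$$

As $\rho>0$, we have $\varphi>0$. Hence $E>0$ and $\varphi<KE$. Since $e+1\le e(\nu)$,

$$\rho<W_s\big(K^{e(\nu)}E-\mu_s\big).\tag{4}$$

If $E=-u$, then (4) and $W_sK^h\le1$ give $\rho<-u\le F_S(\beta)$, a contradiction. So $E=\Delta$, and the right-hand side of (4) is the value of the larger of the two branches at $\nu$. ∎

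### 4.5 What a query can reveal

Choose the winners as a uniformly random sequence of distinct blocks. Choose the keys uniformly, independently of each other and of the winners.

**Scans.** A *scan* at a point $\beta$ goes through the residuals that are positive at $\beta$, in nonincreasing order of their values, with ties broken by index. For each of them it *asks* whether the residual belongs to $S$, and it stops at the first answer "yes".

A scan at an interior point of a cell determines the oracle's answer for that cell. The largest member of $S$ is the residual that was found, or the zero residual if none was found. We may therefore replace every query by a scan.

Whenever a residual of value $\rho$ is asked, we have $\rho>0$ and $F_S(\beta)\le\rho$. Moreover, all residuals of larger value have already been asked. Thus Lemma 4.4 restricts the order of the questions.

**The state.** We keep a record of

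- the *current stage* $t\in\{1,\dots,T+1\}$ and the winners $w_1,\dots,w_{t-1}$;
- the live blocks *rejected* in the current stage, which are known to differ from $w_t$;
- for each pair $(s,b)$, a dyadic interval $I_{s,b}$ containing $\kappa_{s,b}$.

Initially $t=1$, no block is rejected, and all intervals equal $\{1,\dots,N\}$. The state changes only by two operations.

- A *toss* reveals which half of some $I_{s,b}$ contains the key, and replaces $I_{s,b}$ by that half.
- A *guess* reveals whether a live, unrejected block equals $w_t$. If it does not, the block is rejected. If it does, stage $t$ is *completed* and stage $t+1$ begins with no rejected blocks.

**Lemma 4.5.** *In any adaptive sequence of scans, each question can be answered from the state, possibly after one toss or one guess, so that the following hold.*

*(a) No residual of a stage later than the current one is asked.*

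*(b) Given the past, a toss produces the answer "yes" with probability $1/2$.*

*(c) A guess of block $b$ in stage $t$ is preceded by $h$ tosses for the pair $(t,b)$.*

*Proof.* We use induction on the number of questions and maintain one more invariant:

(∗) Once a branch at $\nu$ has been asked for a block $b$ live in stage $s$, the interval $I_{s,b}$ does not contain $\nu$.

As long as all answers come from the state, tosses and guesses, the conditional distribution of the secret is uniform on the secrets consistent with the state. In particular, each key is uniform on its interval, and $w_t$ is uniform on the live unrejected blocks.

For a frame residual the answer is "yes". Now let a residual of stage $s$ and block $b$ be asked, and let $t$ be the current stage.

Suppose that $s>t$. By Lemma 4.4(a), $\mathrm{exit}_{t,w_t}$ was asked earlier. By induction, the current stage was then at least $t$, and hence equal to $t$. By the rule for exits below, that question completed stage $t$, a contradiction. This proves (a).

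Since $s\le t$, the state tells us whether $b$ is live in stage $s$. If it is not, the answer is "no". If it is, there are three cases.

*The cap.* The answer is "yes".

*A branch at $\nu$.* If $\nu$ is a half of a larger node, then a branch at that node was asked earlier, by Lemma 4.4(b). By (∗), the interval $I_{s,b}$ therefore does not strictly contain $\nu$. The same is trivially true for $\nu=\{1,\dots,N\}$.

If $I_{s,b}=\nu$, we toss. Exactly one of the two equally likely outcomes gives "yes", which proves (b). Otherwise $I_{s,b}$ is disjoint from $\nu$ or lies in one of its halves, and the state determines the answer. In both cases (∗) holds afterwards.

*The exit.* By Lemma 4.4(b), a branch of the pair $(s,b)$ has been asked at every node. By (∗), the interval $I_{s,b}$ is a singleton, so $h$ tosses have been made for this pair. If $s<t$, or if $s=t$ and $b$ is rejected, the state determines the answer. Otherwise we guess $b$. This proves (c). ∎

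### 4.6 Counting the queries: Proof of Theorem 4.1(b)

Consider an algorithm which makes at most $q$ queries and finds a minimizer with probability at least $2/3$.

By Lemmas 4.2 and 4.3, at a minimizer $\mathrm{exit}_{1,b}$ is positive exactly for $b=w_1$. Without queries the success probability would thus be at most $1/k\le1/2$. Hence $q\ge1$.

Append one more scan, at the output point. If this point is a minimizer, then no member of $S$ is positive there, whereas $\mathrm{exit}_{T,w_T}$ is positive by Lemma 4.3. The scan asks this exit, so by Lemma 4.5 all $T$ stages end up completed. Therefore

$$\Pr[\text{all stages are completed within }q+1\text{ scans}]\ge\tfrac23.\tag{5}$$

**There are few tosses.** Let $Z$ be the total number of tosses. Each toss gives "yes" with conditional probability $1/2$, and a scan contains at most one "yes". Hence

$$\mathbb E Z\le2(q+1)\le4q.\tag{6}$$

**There are many guesses.** Call a stage *lucky* if it is completed with fewer than $k/8$ guesses. For each $i$, the probability that stage $t$ is completed by its $i$th guess is at most $1/(k-t+1)\le2/k$. So each stage is lucky with probability at most $1/4$. By Markov's inequality, the probability that at least $T/2$ stages are lucky is at most $1/2$.

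By (5), with probability at least $1/6$ all stages are completed and fewer than $T/2$ of them are lucky. In that event there are at least $kT/16$ guesses. They concern distinct pairs $(t,b)$, so Lemma 4.5(c) gives $Z\ge kTh/16$. Thus $\mathbb EZ\ge kTh/96$, and (6) yields

$$q\ge\frac{kTh}{384}.\tag{7}$$

**Choice of the parameters.** Given $p\ge4$ and $n\ge2p^2$, take

$$k=\lfloor p/2\rfloor,\qquad T=\lfloor k/2\rfloor,\qquad h=\lfloor\log_2(n/p^2)\rfloor.$$

The number of residuals is

$$4k+2+2NkT\le2p+2+\tfrac14Np^2\le Np^2\le n.$$

Add distinct negative constant residuals to reach exactly $n$; no scan asks them. If $p$ is odd, add a variable on which no residual depends.

We have $kT\ge p^2/17$ and $h\ge\frac12\log_2(n/p^2)$, so (7) is the required bound. Each entry of the data has $O(T^2\log M)=O(p^2\log^2n)$ bits.

Finally, $n\ge p^{2+\varepsilon}$ implies $\log(n/p^2)\ge\frac{\varepsilon}{2+\varepsilon}\log n$. Together with part (a), this proves the last assertion of the theorem. ∎

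**Remark 4.6.** Scans were defined at arbitrary points, so the proof also gives a statement about linear programming. Let $n$ inequalities in $p$ variables be known, with $p\ge4$ and $n\ge2p^2$. Suppose that an unknown feasible subsystem is accessible through an oracle returning its most violated inequality. Then finding a feasible point takes $\Omega(p^2\log(n/p^2))$ calls in the worst case, even with randomization.

## 5 Concluding remarks and challenges

For fixed $p$, continuity alone does not reduce the worst-case order of the number of queries below that of the enumeration in [4]. For $p\ge2$ it does so on generic data, even though such data induce the largest number of orderings [7]. Under convexity, and in the range of Theorem 4.1, the centerpoint method is optimal up to a constant factor.

Three questions remain open.

1. What is the query complexity of CONV when $n$ is at most of order $p^2$? The functions (2) cannot give a lower bound above order $n$, since an algorithm can keep minimizing the maximum of the members of $S$ found so far. A stronger bound would need other convex functions.
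2. If $F$ is the Lovász extension of a submodular function evaluated at the residuals, then coefficients are naturally defined for all $n!$ permutations. Does the lower bound survive when all of them may be queried? Our proof uses the fact that a queried ordering is realized by a point $\beta$.
3. The method of Section 4.1 works with up to $n^{2p}$ points. Can $O(p^2\log n)$ queries be achieved in polynomial time when $p$ is part of the input?
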